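\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tO}{\widetilde O}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Relational Support Vector Machine Training\\ in Time Sublinear in $1/\epsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the training of a soft-margin linear Support Vector Machine (SVM) on an acyclic join of tables with $n$ rows each. Abo-Khamis, Im, Moseley, Pruhs and Samadian gave an algorithm for stable instances. For relative error $\epsilon$ and regularization parameter $\lambda$, its time bound grows at least as fast as $n\epsilon^{-4}\lambda^{-2}$. We give a randomized $(1+\epsilon)$-approximation for every instance in time $\tO(n+k^{7/9}\epsilon^{-4/9})$. Here $k\le n$ is the number of distinct join keys in a table, and the hidden factor is polynomial in the number of tables, the dimension, the bit length and $\log(n/\epsilon)$. In particular, the dependence on $1/\lambda$ is polylogarithmic. The exponent of $1/\epsilon$ drops to $2/5$ for path joins, and a deterministic version achieves any exponent above $1/2$. When each table is held by a different party, we show that training requires $\widetilde\Theta(k+k^{4/5}\epsilon^{-2/5})$ bits of communication.
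\end{abstract}

\section{Introduction}

Training data is often stored as tables $T_1,\dots,T_m$ in a relational database, and the training examples are the rows of the join $J=T_1\Join\dots\Join T_m$. With $n$ rows per table the join can have $n^m$ rows. One therefore looks for a \emph{relational algorithm}, which works on the tables and runs in polynomial time when the join is acyclic.

Abo-Khamis, Im, Moseley, Pruhs and Samadian~\cite{source} studied this problem for linear SVMs. They proved that approximating a partial derivative of the objective is $\#P$-hard, because its positive and negative parts can nearly cancel. They call this the \emph{subtraction problem}. They then gave a descent algorithm for \emph{stable} instances, on which near-optimal solutions survive small perturbations of the data. Stochastic gradient descent on random join rows needs no stability, but it too pays polynomially for weak regularization, and it pays linearly in $1/\epsilon$.

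On an explicitly given data set, by contrast, cutting plane methods pay only logarithmically for both. This leads to our question.

\begin{mdframed}
\noindent\textbf{Our Research Question:} How much does accuracy cost when an SVM is trained on an arbitrary acyclic join?
\end{mdframed}

\subsection{Background}

\noindent\textbf{Joins:} Each table has at most $n$ rows, and duplicates are allowed. The join is \emph{acyclic} if the tables can be arranged in a \emph{join tree} in which the tables containing any given column form a connected subtree. We identify a row of $J$ with the tuple $r=(r_1,\dots,r_m)$ of table rows that produces it, and we assume $N=|J|\ge1$. The \emph{key} of a table row is its projection onto the columns that also occur in other tables. We let $k\le n$ bound the number of distinct keys in a table. For a cross product, $k=1$.

\medskip\noindent\textbf{SVM training:} There are $d$ designated feature columns and one label column. They give each $r\in J$ a point $x(r)\in[-1,1]^d$ and a label $y(r)\in\{-1,1\}$. We may assume $d\ge2$. Writing $t_+=\max(t,0)$, the objective is
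\[
F(\beta)=\frac1N\sum_{r\in J}\bigl(1-y(r)\,\beta\cdot x(r)\bigr)_++\lambda\norm{\beta}^2,\qquad\lambda>0,
\]
where $\norm{\cdot}$ is the Euclidean norm. Let $F^*=\min F$. A hypothesis $\beta$ is \emph{$(1+\epsilon)$-approximate} if $F(\beta)\le(1+\epsilon)F^*$. We have $F(0)=1$, and every hinge term is at least $1/2$ when $\norm\beta\le1/(2\sqrt d)$. Hence
\begin{equation}\label{eq:range}
f_0:=\min\{1/2,\ \lambda/(4d)\}\le F^*\le1.
\end{equation}

\noindent\textbf{Running times:} Numbers are given in binary fixed-point notation. Each table row, and $\lambda$, takes at most $b$ bits. We count bit operations, and $\tO$ hides factors polynomial in $m$, $d$, $b$, $\log n$ and $\log(1/\epsilon)$. Throughout, $0<\epsilon\le1$.

\subsection{Our Results}

The main theorem of~\cite{source} gives a $(1+\gamma)$-approximation on $(\alpha,\delta,\gamma)$-stable instances. It uses $\Theta(d^3/(\lambda\delta F)^2)$ descent steps, where $F=O(1)$ is an objective value on a perturbed instance. Each step takes time $\tO(n/\min(\delta,\alpha)^2)$. The definition of stability forces $\gamma\ge2\delta$, so for $\gamma=\epsilon$ this bound is at least of order $n\epsilon^{-4}\lambda^{-2}$.

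Our main result needs no stability, depends on $\lambda$ only through its bit length, and lowers the exponent of $1/\epsilon$ from $4$ to $4/9$.

\begin{theorem}\label{thm:main}
For every SVM instance given by an acyclic join, a $(1+\epsilon)$-approximate hypothesis can be computed
\begin{enumerate}
\item[(a)] in time $\tO(n+k^{7/9}\epsilon^{-4/9})$, with probability at least $2/3$;
\item[(b)] in time $\tO(n+n^{4/5}\epsilon^{-2/5})$, with probability at least $2/3$, if the join tree is a path;
\item[(c)] deterministically in time $\tO\bigl(\epsilon^{-\xi}(n+k\epsilon^{-1/2})\bigr)$ for any fixed $\xi>0$, where the hidden polynomial depends on $\xi$.
\end{enumerate}
\end{theorem}

Thus the time is nearly linear in $n$ down to $\epsilon=n^{-1/2}$ on every acyclic join, and down to $\epsilon=n^{-9/4}$ when $k$ is bounded. Strong regularization gives a further improvement.

\begin{theorem}\label{thm:strong}
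For every acyclic instance and $0<\Delta\le1$, a hypothesis with $F(\beta)\le F^*+\Delta$ can be computed, with probability at least $2/3$, in time $\tO(n+k^{3/5}(\lambda\Delta)^{-2/5})$. Here $\Delta$ takes the place of $\epsilon$ in the hidden factor.
\end{theorem}

In Section~\ref{sec:hard} we show that some power of $1/\epsilon$ is unavoidable under the randomized Exponential Time Hypothesis. We can determine the exact power for the amount of information that must pass between the tables. Suppose that each table belongs to a different party and that one party must output the hypothesis.

\begin{theorem}\label{thm:comm}
On every acyclic join, a $(1+\epsilon)$-approximate hypothesis can be computed with probability at least $2/3$ using $\tO(k+k^{4/5}\epsilon^{-2/5})$ bits of communication. Deterministically, $\tO(k\epsilon^{-1/2-\xi})$ bits suffice for any fixed $\xi>0$.

Conversely, for all $k\ge3$ and $\epsilon\le1/8$, randomized protocols need $\Omega(k+k^{4/5}\epsilon^{-2/5})$ bits and deterministic protocols need $\Omega(k\epsilon^{-1/2})$ bits. This holds even for $m=2$, $d=3$ and $b,\log n=O(\log(k/\epsilon))$.
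\end{theorem}

We have not optimized the hidden polynomial, and we claim no improvement over~\cite{source} in the dependence on $m$ or $d$. Also, Theorem~\ref{thm:comm} concerns communication. The optimal exponent of $1/\epsilon$ in the running time remains open.

\begin{mdframed}
\noindent\textbf{Main Takeaway Point:} The rows that are hard to place on one side of the margin have almost no hinge loss. Values of the objective are therefore much easier to estimate than gradients, and values suffice for training.
\end{mdframed}

\subsection{Related Results}

Exact SVM gradients are aggregates under an additive inequality. The algorithm of~\cite{faqai} computes them in time exponential in $m$ in the worst case. The approximation scheme of~\cite{aaq} counts join rows under one such inequality in time $\tO(n/\epsilon^2)$, and it is the subroutine used in~\cite{source}. Counting knapsack solutions is a special case. Recent work on that problem~\cite{FJ,JPS,CMMZ} reduces the dependence on the number of items, which corresponds to our $m$.

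Uniform rows of an acyclic join can be sampled after near-linear preprocessing~\cite{Zhao}. Feeding them to Pegasos~\cite{Pegasos} gives additive error $\Delta$ in time $\tO(n+1/(\lambda\Delta))$. Since $k^{3/5}t^{2/5}\le\max(k,t)$, Theorem~\ref{thm:strong} is never worse, up to hidden factors. It is polynomially better once $1/(\lambda\Delta)$ is polynomially larger than $n$. Uniform samples also give coresets, whose size grows polynomially as the regularization weakens~\cite{Curtin}. The relational coresets of~\cite{CYHD} have additive error and size exponential in the doubling dimension.

The closest precedent for our exponents is due to Gopalan, Meka, Raghavendra, Singhal and Wigderson~\cite{GMRSW}. They consider two parties who hold the distributions of independent $X,Y\in[0,1]$ and want $\mathbb E|X-Y|$ to additive error $\epsilon$. They show that the communication exponent is $2/5$, using variance-reduced sampling and a reduction from Gap-Hamming. This is essentially additive estimation of one hinge loss with $m=2$ and $k=1$, and we use both of their ideas. The exponent $1/2$ appears in sketches of the one-dimensional hinge loss~\cite{Andoni}.

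We also borrow several standard techniques. Summarizing a multiset by geometrically spaced ranks is used in~\cite{aaq}. Splitting an inequality into equalities on binary prefixes comes from~\cite{VW,NLZ}. Counting a superset exactly and correcting by sampling is Dyer's method~\cite{Dyer}, which Feng and Jin~\cite{FJ} carry out on a tree of convolutions. We correct for overlaps as in~\cite{KLM}, and we choose a modulus deterministically as in~\cite{CL}. That convex functions can be minimized from approximate values is known~\cite{NY,BLNR}; we prove the deterministic, relative-error version that we need.

\section{Hardness of Accurate Training}\label{sec:hard}

The hardness result of~\cite{source} concerns the gradient at a prescribed point. The next lemma transfers counting hardness to the trained hypothesis. Let $e_1,\dots,e_d$ be the standard basis.

\begin{lemma}\label{lem:gadget}
Let $\mathcal P$ be a multiset of $Q$ points in $[-1,1]^{d-1}$. Let $S\ge8$ be such that $S\sum_ix_i$ is an odd integer for all $x\in\mathcal P$, and let $C$ count the points with $\sum_ix_i<0$. For an integer $0\le\theta\le Q$, form the instance with all labels $+1$ that consists of
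\begin{itemize}
\item the point $(x,1)$ for each $x\in\mathcal P$,
\item $2Q$ copies each of $e_i$ and $-e_i/2$ for every $i<d$, and $\theta$ copies of $-e_d$.
\end{itemize}
If $\lambda\le\epsilon$ and $|C-\theta|>4d(d+2)\epsilon QS$, then every $(1+\epsilon)$-approximate $\beta$ has $(\beta_d-1)(C-\theta)>0$.
\end{lemma}

\begin{proof}
Let $\mathcal L(\beta)$ be the sum of the hinge terms, and let $\psi(t)=\mathcal L(1,\dots,1,1-t)$. The copies of $e_i$ and $-e_i/2$ contribute $2Q\,p(\beta_i)$, where
\[
p(z)=(1-z)_++(1+z/2)_+\ge p(1)+|z-1|/2.
\]
The contribution of $\mathcal P$ is $Q$-Lipschitz in each $\beta_i$. Hence $\mathcal L(\beta)\ge\psi(1-\beta_d)$.

A point of $\mathcal P$ contributes $(t-\sum_ix_i)_+$ to $\psi(t)$, and a copy of $-e_d$ contributes $(2-t)_+$. So the convex function $\psi$ has slope $C-\theta$ on all of $[-1/S,1/S]$. If $(\beta_d-1)(C-\theta)\le0$, then
\[
\mathcal L(\beta)\ge\psi(0)=\psi(t_0)+|C-\theta|/S
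\]
for one of $t_0=\pm1/S$. The vector $(1,\dots,1,1-t_0)$ has squared norm at most $d+1$, and $N\le4dQ$. Therefore
\[
F(\beta)\ge F^*-(d+1)\lambda+\frac{|C-\theta|}{4dQS}>F^*+\epsilon\ge(1+\epsilon)F^*.\qedhere
\]
\end{proof}

In the rest of this section, $\lambda$ is the power of two in $(\epsilon/2,\epsilon]$.

\begin{lemma}\label{lem:time}
Computing a $(1+\epsilon)$-approximate hypothesis on an acyclic join is $\#P$-hard when $\epsilon$ is given in binary. If it can be done in randomized time $\mathrm{poly}(n,m,d,b)\,\epsilon^{-c}$ for every $c>0$, then the randomized Exponential Time Hypothesis fails.
\end{lemma}

\begin{proof}
Take a knapsack instance with positive integer weights $a_1,\dots,a_{d-1}$ and integer capacity $0\le L\le\sum a_i$. Let $S$ be the least power of two with $S\ge8\sum a_i$. Let $\mathcal P$ contain two copies of each point of $\prod_i\{0,2a_i/S\}$, with $(2L+1)/S$ subtracted from the first coordinate. Then $Q=2^d$, and $C$ is twice the number of knapsack solutions.

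Write $\theta$ in binary. The instance of Lemma~\ref{lem:gadget} is then a union of $O(d)$ blocks, each a Cartesian product of $d$ lists of at most four numbers. So it is the join of $d$ tables $T_i(\mathrm{Block},x_i)$ with $O(d)$ rows each. Take $\epsilon=1/(8d(d+2)QS)$. Binary search over odd $\theta$ determines the even number $C$, which proves $\#P$-hardness.

The counts for capacities $L$ and $L-1$ decide Subset Sum. For weights with $O(d)$ bits we have $1/\epsilon=2^{O(d)}$. By the sparsification lemma~\cite{IPZ} and the textbook reduction from 3-SAT, such instances need time $2^{\Omega(d)}$ under the hypothesis.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:comm}]
All labels are $+1$. We first prove the bound $\Omega(k)$. Deciding whether two subsets of $[k-1]$ are disjoint needs $\Omega(k)$ bits, even with randomization~\cite{KS}. Alice and Bob use their elements as keys, so that each common element yields three copies of $e_1$. One extra key yields one copy of $-e_1$. If the sets are disjoint, then $F(-e_1)\le1/8$, while $F(\beta)\ge1$ for $\beta_1\ge0$. Otherwise $F(e_1)\le5/8$, while $F(\beta)\ge1$ for $\beta_1\le0$. So the sign of $\beta_1$ decides disjointness.

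Now let $s\ge1$ and $\ell=(k-2)s$. Alice and Bob hold $\sigma,\tau\in\{0,1\}^\ell$, indexed by a key $\kappa\in[k-2]$ and a position $i\in\{0,\dots,s-1\}$. Let $S$ be the power of two in $[8s,16s)$. For each $(\kappa,i)$ they create one row with key $\kappa$:
\[
\text{Alice: }\ x_1=-\frac{4i+2\sigma_{\kappa i}}S,\quad x_3=1;\qquad\qquad
\text{Bob: }\ x_2=\frac{4i+3-2\tau_{\kappa i}}S.
\]
These rows join to give $Q=\ell s$ points. Such a point has $x_1+x_2<0$ exactly when Alice's position is larger than Bob's, or the positions agree and both bits are $1$. Hence
\[
C=\tfrac12\bigl(\ell(s-1)+|\sigma|+|\tau|-\mathrm{dist}(\sigma,\tau)\bigr),
\]
where $|\cdot|$ and $\mathrm{dist}$ are Hamming weight and distance. Two more keys supply the other points of Lemma~\ref{lem:gadget}. On each of them one party has a single all-zero row, and the other party lists the points supported on its own coordinates.

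Suppose we are promised that $|\mathrm{dist}(\sigma,\tau)-h|\ge w$, for known $h$ and $w\ge2$. The parties exchange $|\sigma|$ and $|\tau|$, and let $\theta$ be an integer nearest to $\frac12(\ell(s-1)+|\sigma|+|\tau|-h)$. Then $|C-\theta|\ge w/4$, and the sign of $C-\theta$ tells on which side of $h$ the distance lies. If $\theta\notin[0,Q]$ this sign is already known. Otherwise, by Lemma~\ref{lem:gadget}, training reveals it provided that
\begin{equation}\label{eq:gap}
w\ge4000\,\epsilon\,\ell s^2.
\end{equation}

For $h=\ell/2$ and $w=\sqrt\ell$, the promise problem is Gap-Hamming, which needs $\Omega(\ell)$ bits with randomization~\cite{CR}. Condition~\eqref{eq:gap} holds for $s=\lfloor(4000\epsilon\sqrt k)^{-2/5}\rfloor$, which gives $\ell=\Omega(k^{4/5}\epsilon^{-2/5})$.

For $h=w=\ell/8$, the promise problem includes testing equality of two codewords from a code with distance $\ell/4$ and $2^{\Omega(\ell)}$ words. This needs $\Omega(\ell)$ bits deterministically. Condition~\eqref{eq:gap} holds for $s=\lfloor(32000\epsilon)^{-1/2}\rfloor$, which gives $\ell=\Omega(k\epsilon^{-1/2})$.

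In both cases the reduction adds only $O(\log\ell)$ bits. If $s=0$ or $\ell$ is below a constant, the claimed bound is $O(k)$ and follows from the first paragraph.
\end{proof}

\section{Algorithm Design}\label{sec:design}

\subsection{Review of Join Circuits and Shallow Cuts}

\noindent\textbf{Circuits:} We use the standard factorized form of a join~\cite{OZ}. A \emph{circuit} is a directed acyclic graph of gates. Each gate $g$ represents a nonempty set $X_g$ of tuples, which have one row from each table in a set of tables fixed by $g$. There are three kinds of gates.
\begin{itemize}
\item A \emph{leaf} is a list of rows of one table.
\item A \emph{union} is the disjoint union of its children, which all use the same tables.
\item A \emph{product} is the Cartesian product of two children that use disjoint sets of tables.
\end{itemize}
Each $r\in X_g$ has a unique \emph{derivation}, obtained by following both children at a product and the child containing the tuple at a union. A circuit is \emph{compact} if it has $\tO(k)$ gates and wires, its leaves are disjoint, and its derivations have $O(m)$ gates.

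To build the \emph{join circuit}, root the join tree and use semijoins to delete the table rows that occur in no join row~\cite{Yan}. For each table and key, create a leaf holding the rows with that key. Multiply it, one child table at a time, by the matching union gate of each child table. Then create one union gate for each value of the columns shared with the parent table, collecting the results for the keys with that value. The root table has a single union gate, which represents $J$. This takes time $\tO(n)$. The circuit is compact, and its derivations have at most $3m$ gates.

If the join tree is a path, we can root it at one end and use a separate leaf for every row. Then every product has a one-row leaf as a child. We call a circuit with this property a \emph{path circuit} if it is compact with $n$ in place of $k$.

A function $f(r)=\sum_if_i(r_i)$ is \emph{additive} if the $f_i$ take known integer values of $\tO(1)$ bits. On a partial tuple we sum over the tables present.

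\medskip\noindent\textbf{Shallow cuts:} Let $E=\{\beta:(\beta-\bar\beta)^\top A^{-1}(\beta-\bar\beta)\le1\}$ be an ellipsoid with center $\bar\beta$. A vector $\omega\ne0$ is a \emph{valid cut} of $E$ for a set $K$ if
\[
\omega\cdot(\beta-\bar\beta)\le\frac{\sqrt{\omega^\top A\omega}}{d+1}\qquad\text{for all }\beta\in K\cap E.
\]
Given valid cuts, the shallow-cut ellipsoid method encloses $K$ in an ellipsoid of any prescribed small volume. We use the contrapositive.

\begin{theorem}[{\cite[Section 3.3]{GLS}}]\label{thm:gls}
Given $d$ and $L_0$, the shallow-cut ellipsoid method presents $\mathrm{poly}(d,L_0)$ ellipsoids, each described by $\mathrm{poly}(d,L_0)$ bits, and receives a nonzero rational vector after each. It is deterministic, and its time is polynomial in $d$, $L_0$ and the lengths of these vectors. If a closed convex set $K$ lies within distance $2^{L_0}$ of the origin and contains a ball of radius $2^{-L_0}$, then at least one of the vectors is not a valid cut for $K$.
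\end{theorem}

We apply it to $K=\{\beta:F(\beta)\le(1+\epsilon/8)F^*\}$. This set lies within distance $\sqrt{2/\lambda}$ of the origin. The function $F$ is $2^{\tO(1)}$-Lipschitz on any ball of radius $2^{\tO(1)}$ about the origin. By~\eqref{eq:range}, we can therefore take $L_0=\tO(1)$.

\subsection{Overview of Our Approach}

Fix $\beta$ and a label $y$. After scaling, $u=1-y\,\beta\cdot x$ is additive, and we need $\sum_r u(r)_+$. Suppose first that $|u|\le R$ on all rows. Dynamic programming modulo a number of size about $s$ takes time $\tO(n+ks)$. It exactly handles the rows whose sign is settled by the leading $\log s$ bits. The remaining rows have loss $\tO(R/s)$ and are described by a few equalities. Testing an equality modulo a prime of size about $s$ wrongly admits a $1/s$ fraction of the rows. These two factors multiply, so the average error per row is $\tO(R/s^2)$.

Sampling $M$ of the wrongly admitted rows divides the error by $\sqrt M$. We show that $M=k\sqrt s$ samples can be drawn within the same time bound. The error is then $\tO(Rk^{-1/2}s^{-9/4})$, which is the source of the exponent $4/9$.

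Two difficulties remain. First, the average loss may be exponentially smaller than $R$. So we \emph{localize}: we cover the rows of positive loss by a few compact circuits, each with its own bound $R$, for which the additive errors sum to a relative error. Second, the gradient does not gain the first factor $1/s$. So we produce cuts from function values alone. These must require accuracy only $\epsilon/\tO(1)$, since a higher power of $\epsilon$ would change the exponent.

\subsection{Training Algorithm}

The algorithm has positive integer parameters $s$ and $M$, chosen in Section~\ref{sec:est}.

\medskip\noindent\textbf{Algorithm to Localize:} The input is a join circuit and an additive function $u$. Let $\eta=1/(12m)$. Working upward, we assign each $r\in X_g$ a \emph{state} $(U,e)$. We store only the distinct states at each gate and their multiplicities.
\begin{enumerate}
\item Form a provisional state $(V,e')$. At a leaf it is $(u(r),0)$. At a union it is the state in the child. At a product with child states $(U_1,e_1)$ and $(U_2,e_2)$, it is $(U_1+U_2,\max(e_1,e_2))$.
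\item Let $V_1\ge V_2\ge\cdots$ be the provisional values on $X_g$, with multiplicity. Call $V_1,V_2,V_4,V_8,\dots$ the \emph{anchors}. Let $A(V)$ be the least anchor that is at least $V$, and let $D=A(V)-V$.
\item If $\eta D<1$, the state is $(V,e')$. Otherwise let $e''$ be the largest power of two with $e''\le\eta D$, and set
\[
U=A(V)-e''\bigl(\lfloor D/e''\rfloor-1\bigr),\qquad e=\max(e',e'').
\]
\end{enumerate}
For each state $(U,e)$ of the output gate with $U>e$, return a \emph{piece} $(X,R)$. Here $X$ is the set of rows with that state, and $R=6mU$.

\medskip\noindent\textbf{Algorithm to Split an Inequality:} Write $u=w_1+\dots+w_\mu$ with $\mu=m+2$, using the $m$ summands of $u$ and the constants $1$ and $-1$. Choose $B=\tO(1)$ so that all $|w_i|<2^B$, and let $u^{(j)}=\sum_i\lfloor w_i/2^j\rfloor$. For all integers $j,c,a$ with $0\le j<B$, $c\ge1$ and $2c\le a\le\mu$, return the additive functions
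\begin{align*}
v_{jca}&=(\mu+1)\bigl(u^{(j+1)}+c\bigr)+\bigl(u^{(j)}-2u^{(j+1)}-a\bigr),\\
\phi_{jca}&=2^j(a-2c)+u-2^ju^{(j)}.
\end{align*}

\noindent\textbf{Algorithm to Sum over an Equality:} The input is a circuit for a set $X$ and additive functions $v,\phi$. The goal is to estimate the sum of $\phi$ over $\{r\in X:v(r)=0\}$. Choose a positive integer $\Lambda=\tO(1)$ with $|v|<2^\Lambda$.
\begin{enumerate}
\item Pick $p$ uniformly from the first $8\Lambda s$ primes. Compute the sum of $\phi$ over the rows with $p\mid v$.
\item For each $q$ among the first $\Lambda$ primes and each $1\le i<q$, compute the size of
\[
Y_{qi}=\{r\in X:v(r)\equiv ip\pmod{pq}\}.
\]
If it is nonempty, draw $8\Lambda^2M$ independent uniform rows from it.
\item Let $\nu(r)$ be the number of these primes $q$ that do not divide $v(r)/p$. For each nonempty $Y_{qi}$, subtract $|Y_{qi}|$ times the sample mean of $\phi/\nu$ from the sum in Step 1. Return the result.
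\end{enumerate}

\noindent\textbf{Algorithm to Estimate the Objective:} The input is a rational $\beta$ with $\tO(1)$ bits. For each label $y$ that occurs in $J$, build the join circuit for the rows with that label. Let $u$ be $1-y\,\beta\cdot x$ multiplied by a common denominator, so that it is additive. Localize and split. For each piece $(X,R)$ and each triple $(j,c,a)$, sum $\phi_{jca}$ over $\{r\in X:v_{jca}(r)=0\}$ as follows.
\begin{itemize}
\item If $2^j\ge R/s$, sum over the rows with $v_{jca}\equiv0$ modulo $4\mu^2(s+1)+1$.
\item Otherwise, take the median of $\tO(1)$ runs of the preceding algorithm.
\end{itemize}
Add all the results, undo the scaling, divide by $N$ and add $\lambda\norm\beta^2$. Call the result $\widetilde F(\beta)$.

\medskip\noindent\textbf{Algorithm for a Single Cut:} The input is an ellipsoid with center $\bar\beta$ and matrix $A$. Compute a rational $\Gamma$ with $A\preceq\Gamma\Gamma^\top\preceq4A$. To do so, take the $LDL^\top$ factorization of $A$ and round the square roots of the diagonal entries up to integer powers of two. By Theorem~\ref{thm:gls}, we can fix in advance an integer $L=\tO(1)$, $L\ge1$, such that $F(\bar\beta+\Gamma z)\le\exp(L)\,\epsilon f_0/10$ for every ellipsoid presented and all $\norm z\le1$. Set
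\[
\alpha=(2d+2)^2L,\qquad h=\frac1{20d\alpha^2},\qquad\gamma=(\alpha h)^2,\qquad\zeta=\frac{\epsilon\gamma}{44}.
\]
All estimates $\widetilde F$ are computed to relative error $\zeta$. Note that $1/\zeta=\tO(1/\epsilon)$.
\begin{enumerate}
\item Let $\tau=(1-\epsilon/8)\widetilde F(\bar\beta)$ and $\widetilde G(z)=\widetilde F(\bar\beta+\Gamma z)-\tau$. Start at $z=0$.
\item A \emph{neighbor} of $z$ is obtained by adding $\pm h$ to one coordinate. While some neighbor $z'$ passes the test
\[
\widetilde G(z')\ge\bigl(1+\alpha\norm{z'}^2-\alpha\norm z^2+3\gamma\bigr)\,\widetilde G(z),
\]
move to $z'$.
\item Return $\omega=(\Gamma^{-1})^\top z$. If $z=0$, return any nonzero vector.
\end{enumerate}

\noindent\textbf{Algorithm to Compute the Final Hypothesis:} Run the ellipsoid method with these cuts. Return the center $\bar\beta$ with the smallest estimate $\widetilde F(\bar\beta)$.

\section{Algorithm Analysis}

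Subsection~\ref{sec:est} bounds the error and the cost of an estimate. Subsection~\ref{sec:opt} analyzes the cuts and completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:comm}. Theorem~\ref{thm:strong} is proved in Appendix~\ref{app:strong}.

\subsection{Estimation Analysis}\label{sec:est}

\begin{theorem}\label{thm:est}
For any rational $\beta$ with $\tO(1)$ bits, an estimate with $|\widetilde F(\beta)-F(\beta)|\le\zeta F(\beta)$ can be computed in expected time $\tO(n+k^{7/9}\zeta^{-4/9})$. If the join tree is a path, it can be computed in expected time $\tO(n+n^{4/5}\zeta^{-2/5})$. The failure probability can be set to any prescribed value $2^{-\tO(1)}$. Deterministically, time $\tO(\zeta^{-\xi}(n+k\zeta^{-1/2}))$ suffices.
\end{theorem}

We analyze localization, splitting, sampling and equality sums in turn.

\begin{lemma}\label{lem:local}
Let $H=\sum_ru(r)_+$, summed over the rows of the input circuit. In time $\tO(n)$, localization produces $\tO(1)$ disjoint pieces $(X,R)$ and a compact circuit for each, such that
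\begin{enumerate}
\item[(i)] every row with $u(r)>0$ lies in a piece;
\item[(ii)] $|u|\le R$ on each piece $(X,R)$;
\item[(iii)] $\sum_{(X,R)}R\,|X|\le12mH$.
\end{enumerate}
If the input is the path circuit of the join, the pieces have path circuits.
\end{lemma}

\begin{proof}
\emph{Size.} When Step 3 changes a value, it raises it by
\begin{equation}\label{eq:inc}
U-V=D-e''\lfloor D/e''\rfloor+e''\in[e'',2e'').
\end{equation}
So in all cases $V\le U\le V+2\eta D\le A(V)$. In particular, all values are integers of $\tO(1)$ bits. A gate has at most $1+m\log_2n$ anchors. For each anchor there are at most $1/\eta$ unchanged values, and at most $2/\eta$ changed values for each of the $\tO(1)$ possible $e''$. So each gate has $\tO(1)$ states.

Replace each gate by one gate per state. A leaf is partitioned into sublists. A union becomes, for each state, the union of the child gates whose states lead to it. A product becomes, for each state, the union of the products of those pairs of child gates that lead to it. This multiplies the size by $\tO(1)$ and adds at most $m$ gates to a derivation. A one-row leaf stays a one-row leaf. The multiplicities are computed by additions and multiplications along the new circuit, and they determine the anchors. The total time is $\tO(n)$.

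\emph{Growth of the loss.} Say that a function $f$ on $X_g$ has \emph{inflation} at most $\rho$ if
\[
\sum_{r\in X_g}(f(r)-t)_+\le\rho\sum_{r\in X_g}(u(r)-t)_+\qquad\text{for all }t\in\R.
\]
At a leaf, $V$ has inflation $1$. At a union, its inflation is at most the largest inflation of $U$ at a child. At a product, it is at most the product of the two inflations. To see this, fix the tuple from the second child, absorb its value into $t$, and apply the bound for the first child. Then do the same with the roles exchanged.

Next consider Step 3. We have $U\le(1-2\eta)V+2\eta A(V)$, so by convexity
\[
(U-t)_+\le(1-2\eta)(V-t)_++2\eta\,(A(V)-t)_+.
\]
There is a power of two in $[\lceil i/2\rceil,i]$, so $A(V_i)\le V_{\lceil i/2\rceil}$. Hence $\sum_i(A(V_i)-t)_+\le2\sum_i(V_i-t)_+$, and Step 3 multiplies the inflation by at most $1+2\eta$. By induction, the inflation of $U$ at a gate is at most $1+2\eta$ raised to the size of the largest derivation there. At the output gate this gives
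\begin{equation}\label{eq:infl}
\sum_rU(r)_+\le(1+2\eta)^{3m}H\le2H.
\end{equation}

\emph{The three properties.} Let $r$ have output state $(U,e)$. Then $U-u(r)$ is the sum of the at most $3m$ increments~\eqref{eq:inc} in its derivation. Also, $e$ is the largest $e''$ among them, or $0$ if there is none. So
\[
e\le U-u(r)\le6me.
\]
If $u(r)>0$ then $U>e$, which is (i). If $U>e$ then $-6mU\le u(r)\le U$, which is (ii). Property (iii) follows from~\eqref{eq:infl}.
\end{proof}

\begin{lemma}\label{lem:split}
The at most $B\mu^2$ sets $\{v_{jca}=0\}$ partition $\{u\ge0\}$. We have $\phi_{jca}=u$ on $\{v_{jca}=0\}$, and $0\le\phi_{jca}\le2\mu2^j$ on all rows. If $|u(r)|\le R$ and $2^j\ge R/s$, then $|v_{jca}(r)|\le4\mu^2(s+1)$.
\end{lemma}

\begin{proof}
The difference $u^{(j)}-2u^{(j+1)}$ is a sum of $\mu$ bits, so it lies in $[0,\mu]$. In particular, $u^{(j+1)}\ge0$ implies $u^{(j)}\ge0$. We have $u^{(0)}=u$, and $u^{(B)}<0$ because of the summand $-1$. So $u\ge0$ if and only if $u^{(j)}\ge0>u^{(j+1)}$ for some $j<B$, and this $j$ is unique.

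That condition holds exactly when $c=-u^{(j+1)}$ and $a=u^{(j)}-2u^{(j+1)}$ satisfy $c\ge1$ and $2c\le a\le\mu$. The second bracket in $v_{jca}$ has absolute value at most $\mu$. So $v_{jca}=0$ if and only if both brackets vanish, which proves the partition claim. In that case $u^{(j)}=a-2c$, and so $\phi_{jca}=u$.

On all rows, $0\le u-2^ju^{(j)}\le\mu2^j$. This gives the bound on $\phi_{jca}$. Under the last hypothesis it also gives $|u^{(j+1)}|\le s/2+\mu$. Then $|v_{jca}|\le(\mu+1)(s/2+3\mu/2)+\mu\le4\mu^2(s+1)$.
\end{proof}

\begin{lemma}\label{lem:mod}
Let $X$ have a compact circuit, let $v,\phi$ be additive, and let $P$ be a positive integer. The size of every class $\{r\in X:v(r)\equiv\rho\pmod P\}$, and the sum of $\phi$ over it, can be computed in total time $\tO(n+kP)$. After that, $M$ independent uniform rows of a nonempty class can be drawn in expected time $\tO(kP+M\sqrt P)$. For a path circuit, the total expected time is $\tO(nP+M)$.
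\end{lemma}

\begin{proof}
At each gate we keep a vector $C$ of counts and a vector $S$ of $\phi$-sums, indexed by residues. At a leaf we bucket the rows by residue. At a union we add the vectors of the children and store prefix sums of the counts. At a product with child vectors $C',S'$ and $C'',S''$, we have $C=C'*C''$ and $S=S'*C''+C'*S''$. Here $*$ is cyclic convolution, which takes time $\tO(P)$ by fast integer multiplication.

To sample, we pass \emph{requests} down the circuit, treating each gate after all its parents. A request asks for a uniform tuple with a given residue $\rho$. There are $O(mM)$ requests in all. A leaf answers from its bucket. A union forwards the request to a child chosen in proportion to its count. Both take time $\tO(1)$. A product must choose a residue $i$ with probability
\begin{equation}\label{eq:law}
C'(i)\,C''(\rho-i)/C(\rho)
\end{equation}
and send requests $i$ and $\rho-i$ to its children. If all these choices are made independently, the outputs are independent and uniform. In a path circuit the choice of $i$ is forced, which proves the last claim.

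In general we group the requests at a product into batches $\rho_1,\dots,\rho_\ell$ with $\ell\le\lceil\sqrt P\rceil$, and serve each batch in expected time $\tO(P)$. Let $\pi_t=\lceil\max_{t'}C(\rho_{t'})/C(\rho_t)\rceil$. Consider the distribution on pairs $(t,i)$ proportional to
\[
\pi_t\,C'(i)\,C''(\rho_t-i).
\]
The marginal weights $C'(i)\sum_t\pi_tC''(\rho_t-i)$ of all $i$ come from one convolution. After that, we can draw a pair in time $\tO(\ell)$: draw $i$ by binary search, and then draw $t$ given $i$ by listing its $\ell$ weights. We draw pairs until every $t$ has appeared, and serve request $t$ with the first pair containing $t$.

Conditioned on the sequence of $t$'s, the $i$'s are independent, and each has the law~\eqref{eq:law} for its own $\rho_t$. So the requests are served correctly and independently. The numbers $\pi_tC(\rho_t)$ are within a factor $2$ of each other, so each $t$ has probability at least $1/(2\ell)$. The expected number of draws is therefore $O(\ell\log2\ell)$, and the batch costs $\tO(P+\ell^2)=\tO(P)$. Over all gates there are $\tO(k+M/\sqrt P)$ batches.
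\end{proof}

\begin{lemma}\label{lem:eq}
Let $X$ have a compact circuit, and let $|\phi|\le\Phi$ on $X$.
\begin{enumerate}
\item[(a)] With probability at least $3/4$, the algorithm to sum over an equality has error at most $\Phi|X|/(s\sqrt M)$. Its expected time is $\tO(n+ks+M\sqrt s)$, or $\tO(ns+M)$ for a path circuit.
\item[(b)] For any fixed $\xi>0$, error $\Phi|X|/s$ can be achieved deterministically in time $\tO(s^\xi(n+ks))$.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero integer of absolute value below $2^\Lambda$ has fewer than $\Lambda$ prime divisors.

(a) Let $Z=\{r\in X:p\mid v(r),\ v(r)\ne0\}$ be the set of false positives. Then $\mathbb E|Z|\le|X|/(8s)$, so $|Z|\le|X|/s$ with probability at least $7/8$. Fix $p$. Each $Y_{qi}$ is contained in $Z$, and each $r\in Z$ lies in exactly $\nu(r)$ of these sets, where $1\le\nu(r)\le\Lambda$. So the amount subtracted in Step 3 has expectation
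\[
\sum_{q,i}\ \sum_{r\in Y_{qi}}\frac{\phi(r)}{\nu(r)}=\sum_{r\in Z}\phi(r),
\]
which is exactly the excess in Step 1. Its variance is at most
\[
\sum_{q,i}\frac{|Y_{qi}|^2\Phi^2}{8\Lambda^2M}\le\frac{(\Lambda|Z|)^2\Phi^2}{8\Lambda^2M}=\frac{|Z|^2\Phi^2}{8M}.
\]
By Chebyshev's inequality, the error is at most $\Phi|Z|/\sqrt M$ with probability at least $7/8$. There are $\tO(1)$ sets $Y_{qi}$ and all moduli are $\tO(s)$, so Lemma~\ref{lem:mod} gives the time.

(b) Let $T=\lceil1/\xi\rceil$ and start with $P=1$. In each of $T$ rounds, try every $q$ among the first $\Lambda\lceil s^{1/T}\rceil$ primes, and count the rows with $Pq\mid v$. Replace $P$ by the product $Pq$ with the smallest count. Rows with $v=0$ are counted for every $q$, so this choice minimizes the number of false positives. A current false positive $r$ survives only if $q$ divides $v(r)/P$, which holds for fewer than $\Lambda$ primes. By averaging, each round divides the number of false positives by at least $s^{1/T}$. At the end at most $|X|/s$ remain, and we return the sum of $\phi$ over the rows with $P\mid v$. Since $T$ is fixed, we have used $\tO(s^{1/T})$ moduli, each of size $\tO(s)$.
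\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Fix a label, and let $H=\sum_ru(r)_+$ over the rows with that label. By Lemmas~\ref{lem:local}(i) and~\ref{lem:split}, $H$ is the total of the equality sums over all pieces and triples.

If $2^j\ge R/s$, the modulus exceeds $|v_{jca}|$ on $X$, so the sum is computed exactly. Otherwise Lemma~\ref{lem:eq}(a) applies with $\Phi=2\mu R/s$. The medians make all its error bounds hold together with the required probability. By Lemma~\ref{lem:local}(iii), the total error is at most
\[
B\mu^2\sum_{(X,R)}\frac{2\mu R\,|X|}{s^2\sqrt M}\le\frac{W\,H}{s^2\sqrt M},\qquad\text{where } W=24B\mu^4=\tO(1).
\]
The two label classes and the regularizer contribute nonnegative amounts to $F$. So it suffices that $s^2\sqrt M\ge W/\zeta$. We choose the parameters as follows.
\begin{itemize}
\item In general, take $s=\lceil(W/(\zeta\sqrt k))^{4/9}\rceil$ and $M=\lceil k\sqrt s\rceil$. The time is $\tO(n+ks)=\tO(n+k^{7/9}\zeta^{-4/9})$.
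\item For a path, take $s=\lceil(W/(\zeta\sqrt n))^{2/5}\rceil$ and $M=ns$. The time is $\tO(ns)=\tO(n+n^{4/5}\zeta^{-2/5})$.
\item For the deterministic bound, use Lemma~\ref{lem:eq}(b) instead. The error is at most $WH/s^2$, so take $s=\lceil(W/\zeta)^{1/2}\rceil$.\qedhere
\end{itemize}
\end{proof}

\subsection{Optimization Analysis}\label{sec:opt}

The search in the cut algorithm finds an approximate local maximum of $\ln G(z)-\alpha\norm z^2$, where $G(z)=F(\bar\beta+\Gamma z)-\tau$. At such a point every subgradient of $G$ is close to $2\alpha G(z)z$. So the position of the point gives the direction of a cut.

\begin{lemma}\label{lem:cut}
Suppose that all estimates have relative error at most $\zeta$. Then the cut algorithm uses $\tO(1)$ estimates. If moreover $F(\bar\beta)>(1+\epsilon/2)F^*$, it returns a valid cut for $K$.
\end{lemma}

\begin{proof}
The function $G$ is convex. Since $\zeta\le\epsilon/100$, we have $G(0)\ge(\epsilon/8-\zeta)F(\bar\beta)\ge\epsilon F(\bar\beta)/10$. Hence $0<\tau\le10G(0)/\epsilon$, and $G\le\exp(L)G(0)$ on the unit ball. For every queried $z$,
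\begin{equation}\label{eq:noise}
|\widetilde G(z)-G(z)|\le\zeta\,(G(z)+\tau)\le\frac\gamma4\max\{G(z),G(0)\}.
\end{equation}

We claim that after $t$ moves
\begin{equation}\label{eq:inv}
G(z)\ge G(0)\exp\bigl(\alpha\norm z^2+t\gamma/2\bigr)\qquad\text{and}\qquad\norm z\le\frac1{2d+2}.
\end{equation}
This holds at the start. Assume it holds at $z$, and let $z'$ be a neighbor. Put $\delta=\alpha\norm{z'}^2-\alpha\norm z^2$ and $\rho=G(z')/G(z)$. Then $\norm{z'}\le1$ and $|\delta|\le\alpha h=\sqrt\gamma<1/100$.

If $\rho\ge2$, then $z'$ passes the test, by~\eqref{eq:noise}. If $\rho<2$, then by~\eqref{eq:noise} the difference between the two sides of the test, divided by $G(z)$, is within $\gamma$ of $\rho-(1+\delta+3\gamma)$. In both cases,
\begin{equation}\label{eq:test}
z'\text{ passes}\ \Longrightarrow\ \rho\ge1+\delta+2\gamma,\qquad\qquad z'\text{ fails}\ \Longrightarrow\ \rho\le1+\delta+4\gamma.
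\end{equation}
We have $\exp(x)\le1+x+x^2$ for $|x|\le1$, and $(\delta+\gamma/2)^2\le3\gamma/2$. So $1+\delta+2\gamma\ge\exp(\delta+\gamma/2)$, and a move preserves the first part of~\eqref{eq:inv}. Since $G(z')\le\exp(L)G(0)$, it follows that $\alpha\norm{z'}^2+(t+1)\gamma/2\le L$. This gives the second part. It also bounds the number of moves by $2L/\gamma=\tO(1)$.

Let $z$ be the final point, and let $g$ be a subgradient of $G$ at $z$, divided by $G(z)$. All neighbors fail, so~\eqref{eq:test} gives
\[
\pm hg_i\le\pm2\alpha hz_i+\alpha h^2+4\gamma
\]
for every $i$ and both signs. Hence $|g_i-2\alpha z_i|\le5\alpha^2h=1/(4d)$, and $\norm{g-2\alpha z}\le1/4$.

Now assume $F(\bar\beta)>(1+\epsilon/2)F^*$. Then $\tau\ge(1-\epsilon/8)(1-\zeta)(1+\epsilon/2)F^*\ge(1+\epsilon/8)F^*$. Take any $\beta\in K\cap E$, and let $z^*=\Gamma^{-1}(\beta-\bar\beta)$. Then $G(z^*)\le0$, and $\norm{z^*}\le1$ because $A\preceq\Gamma\Gamma^\top$. Convexity gives $g\cdot(z^*-z)\le-1$. As $\norm{z^*-z}\le2$, we get $2\alpha z\cdot(z^*-z)\le-1/2$. So $z\ne0$, and
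\[
\omega\cdot(\beta-\bar\beta)=z\cdot z^*<\norm z^2\le\frac{\norm z}{2d+2}\le\frac{\sqrt{\omega^\top A\omega}}{d+1}.
\]
The last step uses $\norm z^2=\omega^\top\Gamma\Gamma^\top\omega\le4\,\omega^\top A\omega$. If $K\cap E$ is empty, every cut is valid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that all estimates are accurate. By Theorem~\ref{thm:gls}, some cut is not valid for $K$. By Lemma~\ref{lem:cut}, the center of that ellipsoid has $F(\bar\beta)\le(1+\epsilon/2)F^*$. So the returned center has objective value at most
\[
\frac{1+\zeta}{1-\zeta}\,(1+\epsilon/2)F^*\le(1+\epsilon)F^*.
\]
Such a run uses $\tO(1)$ estimates, at points with $\tO(1)$ bits, and $1/\zeta=\tO(1/\epsilon)$. Theorem~\ref{thm:est} now gives the three time bounds.

In the randomized cases, we stop any run that exceeds these bounds on the number of estimates or the size of the points. We make the total failure probability of the estimates at most $1/10$, and we also stop after ten times the bound on the expected time. The success probability is then at least $4/5$.
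\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:comm}]
Each party maintains the gates created for its table, including their replacements from Lemma~\ref{lem:local}. The owner of the root table runs the optimization and announces the query points and moduli.

The semijoins send $O(k)$ keys along each edge of the join tree. After that, each party uses $\tO(k)$ gates owned by its children. For each such gate, localization sends $\tO(1)$ states and counts, and Lemma~\ref{lem:mod} sends two vectors of length $P=\tO(s)$. Sampling sends $\tO(M)$ requests down the tree, and as many partial values of $v$ and $\phi$ back up. So one estimate costs $\tO(ks+M)$ bits.

Take $M=ks$ and $s=\lceil(W/(\zeta\sqrt k))^{2/5}\rceil$. Then $s^2\sqrt M\ge W/\zeta$, and the total cost is $\tO(ks)=\tO(k+k^{4/5}\epsilon^{-2/5})$. The deterministic algorithm uses $\tO(s^\xi)$ moduli with $s=\tO(\epsilon^{-1/2})$, so it sends $\tO(k\epsilon^{-1/2-\xi})$ bits.
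\end{proof}

\appendix

\section{Analysis for Strong Regularization}\label{app:strong}

When $\lambda$ is large, approximate gradients become useful, because a gradient error $\delta$ costs only $\delta^2/(4\lambda)$ in the objective.

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
\emph{Estimating a subgradient.} A subgradient of $F$ at $\beta$ is
\[
g=2\lambda\beta-\frac1N\sum_{r:\ y(r)\beta\cdot x(r)\le1}y(r)\,x(r).
\]
For each label, Lemma~\ref{lem:split} partitions the range of this sum into $\tO(1)$ equality sets. For each of them and each coordinate $i$, apply Lemma~\ref{lem:eq}(a) to the join circuit with $\phi=2^bx_i$, and take medians. This gives a vector $\widehat g(\beta)$ with $\norm{\widehat g(\beta)-g}=\tO(1/(s\sqrt M))$. With $M=\lceil k\sqrt s\rceil$ and a suitable $s=\tO(1+(\delta\sqrt k)^{-4/5})$, the error is at most $\delta$. The expected time is $\tO(n+k^{3/5}\delta^{-4/5})$.

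Put $\Delta'=\delta^2/(4\lambda)$. By strong convexity, every $\beta'$ satisfies
\begin{align}
F(\beta')&\ge F(\beta)+\widehat g(\beta)\cdot(\beta'-\beta)-\delta\norm{\beta'-\beta}+\lambda\norm{\beta'-\beta}^2\notag\\
&\ge F(\beta)+\widehat g(\beta)\cdot(\beta'-\beta)-\Delta'.\label{eq:sub}
\end{align}

\emph{Finding candidates.} Apply Theorem~\ref{thm:gls} to $K=\{F\le F^*+\Delta/2\}$, and let $T=\tO(1)$ bound the number of ellipsoids. Choose $\delta$ so that $\Delta/(16T)\le\Delta'\le\Delta/(4T)$. At each center $\bar\beta$, return the cut $\widehat g(\bar\beta)$, or any nonzero vector if it vanishes. Some cut is not valid for $K$. At that center, $\widehat g(\bar\beta)\cdot(\beta'-\bar\beta)\ge0$ for some $\beta'\in K$. By~\eqref{eq:sub}, this center has $F(\bar\beta)\le F^*+\Delta/2+\Delta'$.

\emph{Merging candidates.} We do not know which center is good. However, from any two points $\beta_0,\beta_1$ we can compute a point whose value is at most $\min\{F(\beta_0),F(\beta_1)\}+2\Delta'$. Maintain a subsegment of $[\beta_0,\beta_1]$, starting with the whole segment, and let $\beta$ be its midpoint.
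\begin{itemize}
\item If $\widehat g(\beta)\cdot(\beta_1-\beta_0)\ge0$, then $F(\beta)\le F(\beta_1)+\Delta'$ by~\eqref{eq:sub}. Make $\beta$ the endpoint on the side of $\beta_1$.
\item Otherwise $F(\beta)\le F(\beta_0)+\Delta'$. Make $\beta$ the endpoint on the side of $\beta_0$.
\end{itemize}
After $\tO(1)$ halvings, the values at the two endpoints differ by at most $\Delta'$, by the Lipschitz bound on $F$. Either endpoint then has the required value.

Merging the centers one at a time gives a point of value at most $F^*+\Delta/2+2T\Delta'\le F^*+\Delta$. We have used $\tO(1)$ gradient estimates at points with $\tO(1)$ bits, and $\delta^{-4/5}=\tO((\lambda\Delta)^{-2/5})$. The failure probability and the time limit are handled as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
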